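# Minimax Rates for Low-rank Varying Index Coefficient Models under Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of estimating a $d_1\times d_2$ parameter matrix of rank $r$ in a varying index coefficient model. The response and each coordinate of the score and of the covariate are assumed to have a bounded $p$-th moment. For $p=4$, Na, Yang, Wang and Kolar (2019) state the squared Frobenius rate $N\log(d_1+d_2)/n$, where $N=r(d_1\vee d_2)$. We show that no estimator attains this rate under their assumptions. Even for well-conditioned designs, the minimax risk has order $\min\{\sqrt{N/n},\,d_1d_2/n\}$. We find the rate up to constants for every $p\ge4$ and attain it in polynomial time. For sub-Gaussian coordinates, a logarithmic factor is necessary. When the covariate has an unknown covariance, consistency also requires $n\gg d_2^{p/(p-2)}$, and this threshold is sharp.

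## 1 Introduction

Suppose we observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{d_2}$ from the varying index coefficient model (Ma and Song, 2015)

$$y=\sum_{j=1}^{d_2}z_j\,f_j(\langle x,\beta_j^\star\rangle)+\epsilon,\qquad \mathbb E[\epsilon\mid x,z]=0.\tag{1}$$

The links $f_j$ are unknown. Each $\beta_j^\star$ is a unit vector with positive first entry, and $B^\star=(\beta_1^\star,\dots,\beta_{d_2}^\star)$ has rank at most $r$.

Na et al. (2019) use Stein's identity to estimate a column rescaling $\tilde B$ of $B^\star$ without fitting the links. Their only tail assumption is a fourth moment bound on $y$, on each coordinate of $z$, and on each coordinate of the score of $x$. Their low-rank theorem states that, with high probability,

$$\|\hat B-\tilde B\|_F^2\lesssim\frac{r(d_1+d_2)\log(d_1+d_2)}{n}.\tag{2}$$

They regard (2) as optimal apart from the logarithm, and conclude that estimating the covariance of $z$ does not change it. However, a bound on coordinates refers to a particular basis, while a rank constraint does not. We therefore ask:

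*How much can an estimator gain from low rank when only coordinatewise moments are controlled?*

We answer this question up to constant factors. The best possible rate can be polynomially slower than (2).

**Main Contributions.** First, we prove lower bounds for every moment order $p\ge4$ and for sub-Gaussian coordinates. They disprove (2) under its stated assumptions, and for $r\ge2$ they hold even without noise. Second, we match these bounds with a polynomial-time estimator. Third, we find the sample size at which an unknown covariance of $z$ stops being an obstacle. For $p=4$ it is $d_2^2$, rather than $d_2\log d_2$.

**Related Work.** The closest work is Na et al. (2019). It extends the score-based estimators of Yang et al. (2017), whose design has independent entries, and it relies on the matrix deviation inequality of Minsker (2018). For sparse $B^\star$, Li et al. (2021) reduced the six moments required by Na et al. to four. Our results show that this has no low-rank analogue: no fixed number of coordinatewise moments gives the Gaussian-design rate.

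Low-rank rates without logarithms are known under assumptions on all directions. Fan et al. (2021) treat sub-Gaussian designs. Depersin (2020) obtains them for low-rank covariance matrices, using median-of-means estimators that are not known to be efficiently computable. To match our lower bounds we need a guarantee in terms of sums of leading covariance eigenvalues.

Several of our tools are borrowed. Rare events are the usual source of heavy-tailed lower bounds (Devroye et al., 2016). Bakshi and Prasad (2021) use noiseless regressions that differ on a rare event, in a contamination model. Letting a rough nuisance function imitate noise is familiar in semiparametrics (Robins and Ritov, 1997). Our estimator combines dimension halving (Lai et al., 2016), the staged sample allocation of median elimination (Even-Dar et al., 2002), and linear aggregation (Nemirovski, 2000). The step sizes in Section 6 follow Stich (2019).

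**Notations:** Write $d_\vee=d_1\vee d_2$, $d_\wedge=d_1\wedge d_2$ and $N=rd_\vee$, where $1\le r\le d_\wedge$. We use $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L_q}$ for the norm of a random variable. All projectors are orthogonal. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $K$ and $p$ of Section 3.

## 2 Stein's Identity and a First Lower Bound

We keep the regularity conditions of Na et al. (2019).

**Assumption 2.1 (Regularity).** The vectors $x$ and $z$ are independent, with $\mathbb Ez_j=0$ and $\mathbb Ez_j^2=1$. The density $\varrho$ of $x$ is known, positive, differentiable and vanishes at infinity. Let $S=-\nabla\log\varrho(x)$ be the score. Each $f_j$ is differentiable, both $f_j(\langle x,\beta_j^\star\rangle)S$ and $f_j'(\langle x,\beta_j^\star\rangle)$ are integrable, and $\mu_j:=\mathbb Ef_j'(\langle x,\beta_j^\star\rangle)\ne0$.

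The generalized Stein's identity (Stein et al., 2004) states that $\mathbb E[f_j(\langle x,\beta_j^\star\rangle)S]=\mu_j\beta_j^\star$. With $\tilde B=(\mu_1\beta_1^\star,\dots,\mu_{d_2}\beta_{d_2}^\star)$ and $\Sigma=\mathbb Ezz^\top$, it gives

$$\mathbb E[yS\mid z]=\tilde Bz,\qquad \mathbb E[ySz^\top]=\tilde B\Sigma.\tag{3}$$

Replacing $(\beta_j^\star,f_j(\cdot))$ by $(-\beta_j^\star,f_j(-\,\cdot))$ changes neither the model nor $\tilde B$. In our examples it is thus enough that every index has a nonzero first entry.

**Theorem 2.2 (Warm-up).** Let $n\ge d_2$. There is a finite family of rank-one models with Gaussian $x$, $z\sim\mathcal N(0,I)$ and linear links, satisfying Assumption 2.1 and $\mathbb Ey^4\vee\mathbb ES_j^4\vee\mathbb Ez_k^4\le12$, with the following property. For every estimator, some member has

$$\mathbb P\Big(\|\hat B-\tilde B\|_F^2\ge\frac{d_1d_2}{320\,n}\Big)\ge\frac17.$$

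Under these moment bounds and $\Sigma=I$, the sample mean of $ySz^\top$ has risk at most $12^{3/2}d_1d_2/n$.

In the worst case, low rank is therefore of no help. This contradicts Theorem 9 and Corollary 11 of Na et al. (2019). The gap lies in the proof of their Lemma 10, which keeps only the paired terms in the expansion of $\mathbb E\langle v,S\rangle^4$. That step is valid up to a constant for independent coordinates, but not in general. Their sparse recovery theorems rest on entrywise bounds and are not contradicted.

Theorem 2.2 follows from a form of Assouad's lemma. Throughout, $\eta$ has density $\cos^2(\pi u/2)$ on $[-1,1]$ and is independent of everything else.

**Lemma 2.3.** Fix a law of $(x,z,\varsigma)$ with $\varsigma\ge0$. Consider models $y=F_\omega(x,z)+\varsigma\eta$ indexed by $\omega\in\{\pm1\}^{N_0}$. Suppose that $\langle\tilde B_\omega,\Theta_i\rangle=b\,\omega_i$ for some $b>0$ and orthonormal matrices $\Theta_1,\dots,\Theta_{N_0}$. Suppose also that, with the convention $0/0=0$,

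$$n\,\mathbb E\big[(F_\omega-F_{\omega'})^2/\varsigma^2\big]\le1/10$$

whenever $\omega$ and $\omega'$ differ in one entry. Then for every estimator there is an $\omega$ with $\mathbb P_\omega(\|\hat B-\tilde B_\omega\|_F^2\ge N_0b^2/8)\ge1/7$.

## 3 Overview of Results

In the warm-up, $\mathbb ESS^\top$ has an eigenvalue equal to $d_1$. One might hope to restore (2) by excluding such designs, and we exclude them from now on. Fix $K\ge4$.

**Assumption 3.1 (Conditioning).** $\mathbb ESS^\top\preceq KI$ and $K^{-1}I\preceq\Sigma\preceq KI$.

**Definition 3.2 (Moment classes).** For $4\le p<\infty$, the class $\mathcal P_p$ consists of the models (1) of rank at most $r$ that satisfy Assumptions 2.1 and 3.1 and

$$\|y\|_{L_p}\vee\|S_j\|_{L_p}\vee\|z_k\|_{L_p}\le K\sqrt p\quad\text{for all }j,k.$$

The sub-Gaussian class is $\mathcal P_\infty=\bigcap_{4\le p<\infty}\mathcal P_p$. The directional class $\mathcal P_{\rm dir}\subset\mathcal P_4$ further requires $\|\langle u,S\rangle\|_{L_4}\vee\|\langle v,z\rangle\|_{L_4}\le2K$ for all unit vectors $u,v$.

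Let $\mathcal R_p=\inf_{\hat B}\sup_{\mathcal P_p}\mathbb E\|\hat B-\tilde B\|_F^2$, where the estimator is given $\varrho$ and $\Sigma$. Let $\mathcal R_p'$ be the same quantity when it is given only $\varrho$. Our main result is that $\mathcal R_p\asymp\psi_p$ for all $n\ge N$, with $\psi_p$ defined in Table 1.

| Class | Rate $\psi_p$ for known $\Sigma$ | $\mathcal R'_p\to0$ if and only if |
|---|---|---|
| $p=4$ | $\min\{\sqrt{N/n},\ d_1d_2/n\}$ | $n\gg N+d_2^2$ |
| $4\le p<\infty$ | $\frac Nn\min\{(n/N)^{2/p},\ (d_\wedge/r)^{2/(p-2)}\}$ | $n\gg N+d_2^{p/(p-2)}$ |
| $p=\infty$ | $\frac Nn\log\big(e\min\{n/N,\ d_\wedge/r\}\big)$ | $n\gg N+d_2\log d_2$ |
| $p={\rm dir}$ | $N/n$ | $n\gg N$ |

*Table 1: Minimax rates for $\|\cdot\|_F^2$.*

For example, take $d_1=d_2=d$, $r=1$ and $n\ge d^3$. The risk has order $d^2/n$ with four moments and $d^{3/2}/n$ with six. It has order $d\log d/n$ with sub-Gaussian coordinates, and $d/n$ with four directional moments. In this regime, (2) is exactly the rate of the sub-Gaussian class, logarithm included.

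## 4 Lower Bounds for Well-conditioned Designs

**Theorem 4.1 (Lower bound).** Let $n\ge N$ and $p\in[4,\infty]\cup\{{\rm dir}\}$. There is a finite family in $\mathcal P_p$, sharing one law of $(x,z)$ with $\Sigma=I$, such that for every estimator some member has

$$\mathbb P\big(\|\hat B-\tilde B\|_F^2\ge10^{-5}\psi_p\big)\ge1/7.$$

The construction uses $r$ directions, each spread over many coordinates. Their information is carried by an event of probability $\delta$, which has little effect on any single coordinate. On this event the noise can be large without violating the moment bound on $y$.

Partition $\{1,\dots,d\}$ into $r$ consecutive blocks of size at least $\lfloor d/r\rfloor$. The associated *block matrix* is the $d\times r$ matrix whose columns are the normalized block indicators. Its columns are orthonormal and its rows have squared norm at most $2r/d$.

Let $h(u)=ue^{-u^2/2}$, $\delta\in(0,1]$ and $\sigma\ge1$. Let $\xi\sim{\rm Bernoulli}(\delta)$, a standard Gaussian vector $g$, and a vector $\zeta$ of uniform signs be independent.

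**Family A ($d_1\ge d_2$).** Let $V\in\mathbb R^{d_2\times r}$ be a block matrix. Take $x\sim\mathcal N(0,I)$ independent of $(\xi,g,\zeta)$, and set

$$z=(I-VV^\top)g+\xi\delta^{-1/2}V\zeta,\qquad\epsilon=\xi\sigma\eta.$$

For $W=(w_1,\dots,w_r)\in\{\pm1\}^{d_1\times r}$ and $j$ in block $k$, set

$$\beta_j^\star=w_k/\sqrt{d_1},\qquad f_j=aV_{jk}h,\qquad a^2=\frac{d_1\sigma^2}{80n}.$$

**Family B ($d_2\ge d_1$).** Let $U\in\mathbb R^{d_1\times r}$ be a block matrix and let $\Lambda\ge\delta^{-1/2}$ be large. Set

$$z=\zeta,\qquad x=(I-UU^\top)g+\Lambda^{1-\xi}\sqrt\delta\,UU^\top g,\qquad\epsilon=\sigma^\xi\eta.$$

For $W=(w_1,\dots,w_{d_2})\in\{\pm1\}^{r\times d_2}$, set

$$\beta_j^\star=Uw_j/\sqrt r,\qquad f_j(u)=a\,h(u/\sqrt\delta),\qquad a^2=\frac{r\sigma^2}{80n\delta}.$$

Write $F_W$ for the regression function. The theorem follows by choosing $\delta$ and $\sigma$ in the next lemma.

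**Lemma 4.2.** For all large $\Lambda$, each family has rank at most $r$ and satisfies Assumptions 2.1 and 3.1 with $\Sigma=I$. It meets the conditions of Lemma 2.3 with $N_0=N$ and $b^2\ge\sigma^2/(640n)$. With $\alpha^2=N\sigma^2/(n\delta)$, we have for every $q\ge4$

$$\|S_j\|_{L_q}\vee\|z_k\|_{L_q}\le\sqrt q\Big(1+\delta^{1/q}\sqrt{\frac{2r}{d_\wedge\delta}}\Big),\qquad\|F_W\|_{L_q}\le\alpha\sqrt q\,\min\{1,\ \delta^{1/q}+o(1)\},\tag{4}$$

where $o(1)\to0$ as $\Lambda\to\infty$ with all other parameters fixed.

The noise above depends on the covariates, as model (1) allows. This dependence is not essential, because one unknown link can imitate the noise.

**Corollary 4.3 (Noiseless models).** In the setting of Theorem 4.1, let $r\ge2$. The minimax risk over the models in $\mathcal P_p$ with $\epsilon=0$ and $\Sigma=I$ is $\gtrsim\psi_p$.

## 5 Low-rank Recovery with Known Covariance

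We first describe an estimator of the mean $M$ of a random $d_1\times d_2$ matrix $X$, given $n\ge9d_\wedge$ independent copies. Let $T=\lfloor\log_2d_\wedge\rfloor$ and $k_t=2^{T-t}$. Take disjoint batches of sizes $n_t=\lfloor n/(4(t+1)^2)\rfloor$ for $0\le t\le T$, with averages $\bar X_t$. Let $\bar X$ be the average of the remaining copies.

1. Set $P_0=I_{d_1}$ and $Q_0=I_{d_2}$.
2. For $t=0,\dots,T$, form $Y_t=P_t\bar X_tQ_t$. If $t<T$, let $P_{t+1}$ and $Q_{t+1}$ project onto $k_{t+1}$ leading left and right singular vectors of $Y_t$, chosen in the ranges of $P_t$ and $Q_t$.
3. Output the projection $\hat A$ of $\bar X$ onto ${\rm span}\{Y_0,\dots,Y_T\}$.

For thresholds $\tau,R\in(0,\infty]$, we apply this procedure to

$$X=\check yS\check z^\top,\qquad\check y=y\,\mathbf 1\{|y|\le\tau\},\qquad\check z=z\,\mathbf 1\{\|z\|_2^2\le R\}.$$

Write $\Sigma_R=\mathbb E\check z\check z^\top$. A finite $R$ is needed only in Section 6.

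**Theorem 5.1 (Upper bound).** Let $p\in[4,\infty]\cup\{{\rm dir}\}$ and $n\ge9N$. There is a threshold $\tau$, depending only on $(n,r,d_1,d_2,p,K)$, such that for every $R$ and every model in $\mathcal P_p$,

$$\mathbb E\|\hat A-\tilde B\Sigma_R\|_F^2\lesssim\psi_p.$$

In particular, $\hat B=\hat A\Sigma^{-1}$ with $R=\infty$ has risk $\lesssim\psi_p$. Moreover, $\mathcal R_p\asymp\psi_p$ for all $n\ge N$.

The theorem follows from two lemmas. View $X$ as a vector with finite second moment, and let $\kappa(m)$ be the sum of the $m$ largest eigenvalues of its covariance. Interpolate $\kappa$ linearly between integers, and keep it constant beyond $d_1d_2$.

**Lemma 5.2.** For every matrix $A$ of rank at most $r$,

$$\mathbb E\|\hat A-A\|_F^2\le20\|M-A\|_F^2+\frac{440}n\sum_{t=0}^T(t+1)^2\kappa(2^{-t}N).$$

In addition, $\mathbb E\|\hat A-M\|_F^2\le10\,\kappa(d_1d_2)/n$.

**Lemma 5.3.** Let $X=\check yS\check z^\top$.

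1. In every class of Definition 3.2,
$$\|M-\tilde B\Sigma_R\|_F\le K\|y-\check y\|_{L_2},\qquad\kappa(m)\le K^2\tau^2m,\qquad\|\tilde B\|_F\le K^2\|y\|_{L_2}.$$
2. In $\mathcal P_q$ with $4\le q<\infty$, we have $\kappa(m)\le16K^6q\,m\,(d_1d_2/m)^{2/(q-2)}$.
3. In $\mathcal P_{\rm dir}$, we have $\kappa(m)\le(2K)^6m$.

Part 2 allows a few directions of very large variance, but not many. Lemma 5.2 exploits this, and it is the reason that $\psi_p$ involves $d_\wedge/r$ rather than $d_\wedge$.

## 6 Low-rank Recovery with Unknown Covariance

When $\Sigma$ is unknown, we solve $B\Sigma_R=\hat A$ by stochastic approximation. Compute $\hat A$ from $\lceil n/2\rceil$ observations and let $n'=\lfloor n/4\rfloor$. Starting from $B_0=0$, use a fresh copy $\check z^{(i)}$ in each of the steps $i=0,\dots,2n'-1$:

$$B_{i+1}=B_i-\gamma_i\big(B_i\check z^{(i)}\check z^{(i)\top}-\hat A\big),\qquad\gamma_i=\frac{8K}{24KR+(i-n')_+}.\tag{5}$$

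The estimator is $B_{2n'}$. Define $D_p=d_2^{p/(p-2)}$ for finite $p$, and $D_\infty=d_2\log(ed_2)$.

**Theorem 6.1 (Unknown covariance).** Let $n\ge N$, $d_2\ge2$ and $p\in[4,\infty]$. For some $c=c(K,p)>0$,

$$\psi_p+e^{-2n/D_p}\ \lesssim\ \mathcal R_p'\ \lesssim\ \psi_p+e^{-cn/D_p}.$$

Moreover, $\mathcal R'_{\rm dir}\asymp N/n$.

The upper bounds follow from Theorem 5.1 and the next lemma.

**Lemma 6.2.** Suppose that $R\ge1$ and $\Sigma_R\succeq I/(2K)$. For every fixed $\hat A$, the iteration (5) satisfies

$$\mathbb E\|B_{2n'}-\tilde B\|_F^2\le20K^2\|\hat A-\tilde B\Sigma_R\|_F^2+e^{-n'/(12KR)}\|\tilde B\|_F^2+\frac{192K^3\,\mathbb E[y^2\|z\|_2^2]}{n'}.$$

Thus, with four moments and $N\ll n\ll d_2^2$, consistent estimation is possible when $\Sigma$ is known and impossible when it is not. The two hypotheses in the lower bound have precision matrices at operator distance $4/3$. Hence the rate $\sqrt{d_2\log d_2/n}$ in Lemma 12 of Na et al. (2019) cannot hold either. The same separation applies to the indices themselves.

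**Corollary 6.3 (Index recovery).** Let $r=2$ and $n\ge N$, and let $4$ divide $d_2$. Consider the models in $\mathcal P_4$ with $|\tilde B_{1j}|\ge d_2^{-1/2}$ for all $j$, under the loss $d_2^{-1}\|\hat B-B^\star\|_F^2$. The minimax risk is $\lesssim\psi_4$ if $\Sigma$ is known. If $\Sigma$ is unknown, it is at least $e^{-2n/d_2^2}/6$, even for standard Gaussian $x$, linear links and $\epsilon=0$.

## 7 Conclusion

Under coordinatewise moment conditions, the low-rank rate for model (1) depends on the number of moments. Even sub-Gaussian coordinates cost a logarithm. Fourth moments in every direction restore the rate $N/n$, whether or not $\Sigma$ is known.

Our upper bounds are in expectation, and we have not determined the optimal dependence on the confidence level. It also remains open how much the rates improve when the links are uniformly smooth and the noise is independent of the covariates.

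## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 2.3

The square root of the density of $\eta$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2/4$. So the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the laws of $\eta$ and $\eta+v$ is at most $\pi^2v^2/4$.

Reveal $\varsigma$ to the estimator. By subadditivity over observations, neighboring hypotheses have squared Hellinger distance at most $\pi^2/40<1/4$. Their total variation distance is then at most $1/2$.

Draw $\omega$ uniformly. Any estimator $\hat\omega$ errs in each entry with probability at least $1/4$. The number $\rho\le N_0$ of errors has mean at least $N_0/4$, which implies

$$\mathbb P(\rho\ge N_0/8)\ge1/7.\tag{6}$$

For $\hat\omega_i={\rm sign}\langle\hat B,\Theta_i\rangle$, Bessel's inequality gives $\|\hat B-\tilde B_\omega\|_F^2\ge b^2\rho$. ∎

### A.2 Proof of Lemma 4.2

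We have $|h|\le1$, $|h'|\le1$, and $\mathbb Eh'(sg_0)=(1+s^2)^{-3/2}$ for $g_0\sim\mathcal N(0,1)$. We also use Khintchine's inequality: a linear combination of independent signs and standard Gaussians has $L_q$ norm at most $\sqrt q$ times its standard deviation.

In both families, $x$ and $z$ are independent, $\mathbb Ez=0$ and $\Sigma=I$. The law of $x$ is a mixture of at most two nondegenerate Gaussians. The links and their derivatives are bounded. The indices have no zero entries and span at most $r$ dimensions.

*Family A.* Here $S=x$ and

$$F_W=a\xi\delta^{-1/2}\sum_{k=1}^r\zeta_k\,h\big(\langle w_k,x\rangle/\sqrt{d_1}\big),\qquad\tilde B_W=\frac a{\sqrt{8d_1}}WV^\top.$$

So every $\mu_j$ is nonzero. Taking the matrices $e_i(Ve_k)^\top$ as the $\Theta$'s gives $b^2=\sigma^2/(640n)$.

Flipping $W_{ik}$ changes $F_W$ by at most $2a\xi|x_i|/\sqrt{\delta d_1}$. With $\varsigma=\xi\sigma$, the expectation in Lemma 2.3 is therefore at most $4a^2/(d_1\sigma^2)=1/(20n)$.

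Given $\xi$, the variance of $z_k$ is at most $1+2\xi r/(d_2\delta)$. Given $(x,\xi)$, the variance of $F_W$ is at most $\xi a^2r/\delta\le\xi\alpha^2$. Applying Khintchine's inequality conditionally gives (4).

*Family B.* The score of a mixture is the conditional mean of the component score. Thus $S=\mathbb E[S^\circ\mid x]$, where

$$S^\circ=(I-UU^\top)g+\Lambda^{\xi-1}\delta^{-1/2}UU^\top g.$$

By Jensen's inequality, $\mathbb ESS^\top\preceq\mathbb ES^\circ S^{\circ\top}\preceq2I$ and $\|S_j\|_{L_q}\le\|S_j^\circ\|_{L_q}$. Given $\xi$, the variance of $S_j^\circ$ is at most $1+2\xi r/(d_1\delta)$. This proves the first part of (4).

Next,

$$F_W=a\sum_{j=1}^{d_2}\zeta_j\,h\big(\Lambda^{1-\xi}\langle w_j,U^\top g\rangle/\sqrt r\big).$$

Every $\mu_j$ equals $\mu=a\delta^{-1/2}\mathbb Eh'(\Lambda^{1-\xi}g_0)\ge a\sqrt{\delta/8}$, and $\tilde B_W=\mu UW/\sqrt r$. Taking the matrices $Ue_ke_j^\top$ as the $\Theta$'s gives $b^2=\mu^2/r\ge\sigma^2/(640n)$.

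Flip one entry of $W$ and take $\varsigma=\sigma^\xi$. The event $\xi=1$ contributes at most $4\delta a^2/(r\sigma^2)=1/(20n)$ to the expectation in Lemma 2.3. By dominated convergence, $(1-\xi)F_W\to0$ in every $L_q$ as $\Lambda\to\infty$. So for large $\Lambda$ the event $\xi=0$ also contributes at most $1/(20n)$.

Given $(x,\xi)$, the variance of $F_W$ is at most $a^2d_2\le\alpha^2$. Together with the convergence just noted, this gives the second part of (4). ∎

### A.3 Proof of Lemma 5.2

Since $(T+1)^2\le\frac94\,2^T$ and $n\ge9d_\wedge$, all batches are nonempty and $n_t\ge n/(8(t+1)^2)$. At least $n/2$ copies remain for $\bar X$.

By Ky Fan's principle, $\mathbb E\|\Pi(X-M)\|_F^2\le\kappa({\rm rank}\,\Pi)$ for every projector $\Pi$ on the space of matrices. By concavity, $\kappa(cm)\le c\,\kappa(m)$ for $c\ge1$.

Put $\ell_t=2^{-t}d_\vee$ and $v_t=\kappa(r\ell_t)/n_t$. The ranks of $P_t$ and $Q_t$ are at most $\ell_t$, and their product is at most $2k_t\ell_t$. Let $H=M-A$ and write $Y_t=A_t+H_t+E_t$, where

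$$A_t=P_tAQ_t,\qquad H_t=P_tHQ_t,\qquad E_t=P_t(\bar X_t-M)Q_t.$$

Let $t_*$ be the first $t$ with $k_t<4r$. It exists because $k_T=1$.

*One step.* Fix $t<t_*$, so that $k_{t+1}-r\ge k_t/4$. Let $s$ be the $(k_{t+1}+1)$-th singular value of $Y_t$. Since $A_t$ has rank at most $r$, the Eckart–Young theorem gives $s^2\le4\|H_t+E_t\|_F^2/k_t$. Conditioning on the earlier batches, we obtain

$$r\,\mathbb Es^2\le\frac{4r}{k_t}\Big(\|H\|_F^2+\frac{\kappa(2k_t\ell_t)}{n_t}\Big)\le\frac{4r}{k_t}\|H\|_F^2+8v_t.\tag{7}$$

Let $P_t'=P_t-P_{t+1}$ and $Q_t'=Q_t-Q_{t+1}$. Let $J$ project onto the row space of $A_t$. Then

$$P_t'A_t=P_t'(Y_t-E_t-H_t)J,\qquad\|P_t'Y_t\|_2=s,$$

and therefore

$$\|P_t'A_t\|_F^2\le3\big(rs^2+\|E_tJ\|_F^2+\|P_t'H\|_F^2\big).$$

The projector $J$ has rank at most $r$ and depends only on the earlier batches. Since $E_tJ=P_t(\bar X_t-M)J$, we have $\mathbb E\|E_tJ\|_F^2\le v_t$. The same argument with the column space bounds $\|A_tQ_t'\|_F^2$.

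The decomposition $A_t-A_{t+1}=P_t'A_t+P_{t+1}A_tQ_t'$ is orthogonal. With (7), it yields

$$\mathbb E\|A_t-A_{t+1}\|_F^2\le\frac{24r}{k_t}\|H\|_F^2+54v_t+3\,\mathbb E\big(\|P_t'H\|_F^2+\|HQ_t'\|_F^2\big).\tag{8}$$

*Summation.* The maps $Z\mapsto P_tZQ_t$ form a decreasing sequence of projectors. So the increments $A_t-A_{t+1}$ for $t<t_*$ are orthogonal to each other and to $H_{t_*}+E_{t_*}$.

The ranges of the $P_t'$ are mutually orthogonal, so $\sum_t\|P_t'H\|_F^2\le\|H\|_F^2$, and likewise for the $Q_t'$. Also $\sum_{t<t_*}r/k_t\le1/2$ and $\mathbb E\|H_{t_*}+E_{t_*}\|_F^2\le\|H\|_F^2+8v_{t_*}$. Summing (8) gives

$$\mathbb E\|Y_{t_*}-A\|_F^2\le19\|H\|_F^2+54\sum_{t\le t_*}v_t.$$

*Aggregation.* Let $\Pi$ be the projector in step 3. It has rank at most $T+1$ and is independent of $\bar X$. Since $\|\hat A-A\|_F^2=\|A-\Pi A\|_F^2+\|\Pi(\bar X-A)\|_F^2$, we have for every $t$

$$\mathbb E\|\hat A-A\|_F^2\le\mathbb E\|Y_t-A\|_F^2+\|H\|_F^2+2\kappa(T+1)/n.\tag{9}$$

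The last term is at most $v_T$, because $r\ell_T\ge1$. Taking $t=t_*$ gives the bound $20\|H\|_F^2+55\sum_tv_t$, which proves the first claim. Inequality (9) does not use the rank of $A$, so taking $A=M$ and $t=0$ proves the second. ∎

### A.4 Proof of Lemma 5.3

By independence and Assumption 3.1, every matrix $\Theta$ satisfies

$$\mathbb E\langle\Theta,S\check z^\top\rangle^2\le K\,\mathbb E\|\Theta z\|_2^2\le K^2\|\Theta\|_F^2.\tag{10}$$

Hence $\kappa(m)\le K^2\tau^2m$. By Cauchy–Schwarz, (10) also gives $\|\mathbb E[wS\check z^\top]\|_F\le K\|w\|_{L_2}$ for every random variable $w$. By (3), $\mathbb E[yS\check z^\top]=\tilde B\Sigma_R$. Taking $w=y-\check y$, and then $w=y$ with $R=\infty$, completes part 1.

For part 2, let $\theta=2/(q-2)$. The claimed bound is concave and nondecreasing in $m$, so it suffices to treat integers $m\le d_1d_2$. Let $\Pi$ be a projector of rank $m$, and put $Z=\|\Pi(S\check z^\top)\|_F^2$. By (10), $\mathbb EZ\le K^2m$. By independence and Minkowski's inequality,

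$$\|Z\|_{L_{q/2}}\le\big\|\,\|S\|_2^2\big\|_{L_{q/2}}\big\|\,\|z\|_2^2\big\|_{L_{q/2}}\le K^4q^2d_1d_2.$$

Since $(q-2)/q=(1-\theta)+2\theta/q$, Hölder's inequality gives

$$\mathbb E\|\Pi X\|_F^2\le\|y\|_{L_q}^2\|Z\|_{L_{q/(q-2)}}\le K^2q\,(K^2m)^{1-\theta}(K^4q^2d_1d_2)^\theta.$$

Now use $q^{2\theta}\le16$, and let $\Pi$ project onto $m$ leading eigenvectors of the covariance.

For part 3, condition on $z$ and then apply Minkowski's inequality over the rows of $\Theta$:

$$\mathbb E(S^\top\Theta z)^4\le(2K)^4\,\mathbb E\|\Theta z\|_2^4\le(2K)^8\|\Theta\|_F^4.$$

By Cauchy–Schwarz, $\mathbb E\langle\Theta,X\rangle^2\le(2K)^6\|\Theta\|_F^2$. ∎

### A.5 Proof of Lemma 6.2

By (3) and the conditional Cauchy–Schwarz inequality, $\|\tilde Bz\|_2^2\le K\,\mathbb E[y^2\mid z]$. Hence

$$\mathbb E\|\tilde B(\check z\check z^\top-\Sigma_R)\|_F^2\le\nu:=K\,\mathbb E[y^2\|z\|_2^2].$$

Put $G=\hat A-\tilde B\Sigma_R$ and $\Delta_i=B_i-\tilde B$. The direction of step $i$ is

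$$\Delta_i\check z\check z^\top+\tilde B(\check z\check z^\top-\Sigma_R)-G.$$

Given the past, its mean is $\Delta_i\Sigma_R-G$. Its mean squared norm is at most $3(R\langle\Delta_i,\Delta_i\Sigma_R\rangle+\nu+\|G\|_F^2)$. Using $3\gamma_iR\le1$ and $2\langle\Delta_i,G\rangle\le\|\Delta_i\|_F^2/(4K)+4K\|G\|_F^2$, we get

$$\mathbb E\|\Delta_{i+1}\|_F^2\le\Big(1-\frac{\gamma_i}{4K}\Big)\mathbb E\|\Delta_i\|_F^2+5K\gamma_i\|G\|_F^2+3\gamma_i^2\nu.$$

So $u_i=\mathbb E\|\Delta_i\|_F^2-20K^2\|G\|_F^2$ satisfies $u_{i+1}\le(1-\gamma_i/(4K))u_i+3\gamma_i^2\nu$.

Let $\varepsilon_0=e^{-n'/(12KR)}\|\tilde B\|_F^2$. The first $n'$ steps have size $1/(3R)$, and they give $u_{n'}\le\varepsilon_0+4K\nu/R$.

For $i\ge n'$, put $j=24KR+i-n'$. The recursion becomes $u_{i+1}\le(1-2/j)u_i+192K^2\nu/j^2$. Since $(j-1)/j^2\le1/(j+1)$, induction yields $u_i\le\varepsilon_0+192K^2\nu/j$. Take $i=2n'$. ∎

## Appendix B. Proofs of Theorems and Corollaries

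### B.1 Proof of Theorem 2.2

Let $u=(1,\dots,1)^\top/\sqrt{d_1}$. Let $x$ be centered Gaussian with precision matrix $I+(d_1-1)uu^\top$. Then $\sqrt{d_1}\langle u,x\rangle$ is standard Gaussian. Each $S_j$ is Gaussian with variance at most $2$, so $\mathbb ES_j^4\le12$.

For $\omega\in\{\pm1\}^{d_2}$, set

$$y=b\,\langle u,x\rangle\langle\omega,z\rangle+\eta,\qquad b^2=\frac{d_1}{40n}.$$

Then $\tilde B_\omega=b\,u\omega^\top$ and $\|y\|_{L_4}\le1+\sqrt{3d_2/(40n)}<12^{1/4}$. Neighboring regression functions have squared $L_2$ distance $4b^2/d_1=1/(10n)$. Lemma 2.3 applies with $\varsigma=1$, $N_0=d_2$ and $\Theta_j=ue_j^\top$.

For the sample mean, note that $\mathbb E[y^2S_j^2z_k^2]\le(\mathbb Ey^4\,\mathbb ES_j^4\,\mathbb Ez_k^4)^{1/2}\le12^{3/2}$. ∎

### B.2 Proof of Theorem 4.1

By Lemmas 2.3 and 4.2, for some member the squared error is at least $N\sigma^2/(5120n)$ with probability at least $1/7$. It remains to place the family in $\mathcal P_p$ while keeping $N\sigma^2/n\ge\psi_p/2$.

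For the noise we use only that $|\epsilon|\le\sigma$ and $\mathbb P(|\epsilon|>1)\le2\delta$. These imply

$$\|\epsilon\|_{L_q}\le1+(2\delta)^{1/q}\sigma.\tag{11}$$

*Finite $p$.* Take

$$\delta=\max\{N/n,\ (r/d_\wedge)^{p/(p-2)}\},\qquad\sigma=\delta^{-1/p}.$$

Then $N\sigma^2/n=\psi_p$ and $\alpha\le\sigma$. Since $\delta^{1/2-1/p}\ge\sqrt{r/d_\wedge}$, the coordinate norms in (4) are at most $(1+\sqrt2)\sqrt p$. For large $\Lambda$, (4) and (11) give $\|y\|_{L_p}\le\sqrt p+4\le3\sqrt p$.

*The case $p=\infty$.* Take

$$\delta=\max\{\sqrt{N/n},\ r/d_\wedge\},\qquad\sigma^2=\log(e/\delta).$$

Then $N\sigma^2/n\ge\psi_\infty/2$ and $\alpha^2\le\delta\log(e/\delta)\le1$. For every $q\ge4$, the coordinate norms are at most $(1+\sqrt2)\sqrt q$, and

$$\delta^{2/q}\log(e/\delta)\le1+q/(2e)\le q.\tag{12}$$

So $\|y\|_{L_q}\le\sqrt q+1+2^{1/4}\sqrt q\le3\sqrt q$ for all $q\ge4$.

*The directional class.* Take $\delta=\sigma=1$. Every unit projection of $S$ or $z$ is a unit-variance combination of independent signs and Gaussians, so its $L_4$ norm is at most $2$. Also $\|y\|_{L_4}\le3$. ∎

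### B.3 Proof of Corollary 4.3

Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/L,1-1/L]$. With independent copies $\eta_k$ of $\eta$, define the random smooth function

$$\Gamma(u)=\sum_{k\in\mathbb Z}\eta_k\,\varphi(Lu-k),\qquad|\Gamma|\le1.$$

Let $u_1,\dots,u_n$ be i.i.d. with a fixed density, and independent of $(\eta_k)$. With probability tending to one as $L\to\infty$, the integers $\lfloor Lu_i\rfloor$ are distinct and $\varphi(Lu_i-\lfloor Lu_i\rfloor)=1$ for all $i$. On this event, given the $u_i$, the values $\Gamma(u_i)$ are independent copies of $\eta$.

Set $\epsilon=0$ and modify the families of Section B.2 as follows.

- In Family A, give each $j$ in the last block the index $e_1$ and the link $V_{jr}\sqrt\delta\,\sigma\Gamma$. This block contributes $\xi\sigma\zeta_r\Gamma(x_1)$ to $y$.
- In Family B, replace the last summand by $z_{d_2}\chi(u)\Gamma(u)$, where $u=\langle Ue_1,x\rangle/\sqrt\delta$. Here $\chi$ is smooth with values in $[1,\sigma]$. It equals $\sigma$ for $|u|\le\sqrt\Lambda$ and $1$ for $|u|\ge2\sqrt\Lambda$. Since $u=\Lambda^{1-\xi}\langle Ue_1,g\rangle$, we have $\mathbb P(\chi(u)\ne\sigma^\xi)\to0$ as $\Lambda\to\infty$.

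The rank is still at most $r$. For large $\Lambda$, the new term obeys (11) for every realization of $\Gamma$, so the moment bounds persist.

The average derivative of each new link is linear in $(\eta_k)$. The coefficient of $\eta_0$ is nonzero, by integration by parts, because the index has a strictly decreasing density on $(0,\infty)$. So this average derivative is nonzero almost surely, and the modified models lie in $\mathcal P_p$.

At least $N/2$ signs remain free, and they still satisfy $\langle\tilde B,\Theta_i\rangle=b\,\omega_i$. Average over $\Gamma$, taking first $\Lambda$ and then $L$ large. By the symmetry of $\eta$, the law of the data is then within total variation $1/56$ of the experiment of Lemma 2.3 for these signs. Hence (6) holds with $1/8$ in place of $1/7$. The Bayes risk is therefore at least $Nb^2/128\gtrsim\psi_p$. ∎

### B.4 Proof of Theorem 5.1

Apply Lemmas 5.2 and 5.3 with $A=\tilde B\Sigma_R$, which has rank at most $r$. Suppose the model lies in $\mathcal P_q$ for a finite $q$. We consider two thresholds.

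First take $\tau=K\sqrt q\,(n/N)^{1/q}$. Then $\|y-\check y\|_{L_2}^2\le\|y\|_{L_q}^q\tau^{2-q}\le\tau^2N/n$ and $\kappa(m)\le K^2\tau^2m$. With $C_K$ depending only on $K$, we get

$$\mathbb E\|\hat A-A\|_F^2\le C_K\,q\,\frac Nn\Big(\frac nN\Big)^{2/q}.\tag{13}$$

Next take $\tau=\infty$, so that $M=A$. Let $\theta=2/(q-2)$. Since $d_1d_2/N=d_\wedge/r$,

$$\mathbb E\|\hat A-A\|_F^2\le C_K\,q\,\frac Nn\Big(\frac{d_\wedge}r\Big)^\theta\sum_{t=0}^T(t+1)^22^{-(1-\theta)t}.\tag{14}$$

For $q>4$, the sum is bounded in terms of $q$. For $q=4$, the second claim of Lemma 5.2 gives the bound $C_Kd_1d_2/n$ instead.

For finite $p$, take $q=p$ and use the better threshold. For $p=\infty$, use the better of (13) with $q=4+\log(n/N)$ and (14) with $q=6+\log(d_\wedge/r)$. With these choices, $(n/N)^{2/q}\le e^2$ in (13), while $(d_\wedge/r)^\theta\le e^2$ and $\theta\le1/2$ in (14). For the directional class, take $\tau=\infty$ and use part 3 of Lemma 5.3. In every case the bound is $\lesssim\psi_p$.

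Multiplying by $\Sigma^{-1}$ increases the risk by a factor of at most $K^2$. If $N\le n<9N$, the zero estimator has risk $\lesssim1\lesssim\psi_p$ by Lemma 5.3. Theorem 4.1 supplies the matching lower bound. ∎

### B.5 Proof of Theorem 6.1

*Upper bound.* If $n<20N$, use the zero estimator. Otherwise we choose $R$ so that $\|\Sigma-\Sigma_R\|_2\le1/(2K)$. In $\mathcal P_q$,

$$\|\Sigma-\Sigma_R\|_2\le R^{1-q/2}\,\mathbb E\|z\|_2^q\le R^{1-q/2}(K^2qd_2)^{q/2}.$$

So $R=(2K)^{2/(q-2)}(K^2qd_2)^{q/(q-2)}$ suffices. Take $q=p$ for finite $p$, and $q=4+\log d_2$ for $p=\infty$. In both cases $R\lesssim D_p$.

In $\mathcal P_{\rm dir}$, the Cauchy–Schwarz and Markov inequalities give $\|\Sigma-\Sigma_R\|_2\le4K^2\sqrt{d_2/R}$. So $R=64K^6d_2$ suffices.

Halving the sample at most doubles $\psi_p$. Also $\|\tilde B\|_F\lesssim1$ and $\mathbb E[y^2\|z\|_2^2]\lesssim d_2\le N$. Theorem 5.1 and Lemma 6.2 therefore bound the risk by a constant times $\psi_p+e^{-n'/(12KR)}$. In the directional case, the exponential term is $\lesssim d_2/n$.

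*Lower bound.* Theorem 4.1 gives $\mathcal R_p'\gtrsim\psi_p$, so it remains to obtain the exponential term.

Let $V=(v_1,v_2)\in\mathbb R^{d_2\times2}$ be a block matrix, and let $\delta=1/D_p\le1/2$. Let $\xi\sim{\rm Bernoulli}(\delta)$, a uniform sign $\zeta$, and standard Gaussian $x\in\mathbb R^{d_1}$, $g\in\mathbb R^{d_2}$, $g_0\in\mathbb R$ be independent. For $\omega=\pm1$, set

$$z=(I-VV^\top)g+\frac{\sqrt3}2g_0v_2+\frac{\xi\zeta}{\sqrt\delta}\Big(v_1+\frac\omega2v_2\Big),\qquad c_\omega=v_2-\frac\omega2v_1,\qquad y=\langle c_\omega,z\rangle\,h(x_1).$$

Then $\Sigma_\omega=I+\frac\omega2(v_1v_2^\top+v_2v_1^\top)$ has unit diagonal and eigenvalues in $[1/2,3/2]$. The matrix $\tilde B_\omega=e_1c_\omega^\top/\sqrt8$ has rank one and no zero column.

Since $\langle c_\omega,z\rangle=\sqrt3g_0/2$, we have $\|y\|_{L_q}\le\sqrt q$. Moreover,

$$\|z_k\|_{L_q}\le\sqrt q+2\delta^{1/q}/\sqrt{\delta d_2}.$$

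For finite $p$ and $q=p$, the right side equals $\sqrt p+2$. For $p=\infty$, we have $1/(\delta d_2)\le\log(e/\delta)$, so (12) bounds it by $3\sqrt q$ for every $q\ge4$. Both models therefore lie in $\mathcal P_p$.

With probability $(1-\delta)^n\ge e^{-2n/D_p}$, all $n$ copies of $\xi$ vanish. On that event the data do not depend on $\omega$. Hence the average of the two risks is at least

$$\tfrac14\|\tilde B_+-\tilde B_-\|_F^2\,e^{-2n/D_p}=\tfrac1{32}\,e^{-2n/D_p}.\qquad∎$$

### B.6 Proof of Corollary 6.3

Suppose $\Sigma$ is known. Rescale each column of the estimator in Theorem 5.1 to a unit vector with nonnegative first entry, treating zero columns arbitrarily. Let $\varepsilon_j$ be the error of column $j$ before rescaling.

If $\varepsilon_j<d_2^{-1/2}$, the first entry has the correct sign, and the error after rescaling is at most $2\varepsilon_j/|\mu_j|\le2\sqrt{d_2}\,\varepsilon_j$. Otherwise it is at most $2\le2\sqrt{d_2}\,\varepsilon_j$. Squaring and summing over $j$ proves the upper bound.

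For unknown $\Sigma$, use the covariates of Section B.5 with $p=4$ and two equal blocks. Let $v_3$ have entries $\pm d_2^{-1/2}$ that sum to zero on each block, and set

$$y=x_1\langle v_3,z\rangle+x_2\langle c_\omega,z\rangle=x_1\langle v_3,g\rangle+\tfrac{\sqrt3}2x_2g_0.$$

The links are linear, $\tilde B_\omega=e_1v_3^\top+e_2c_\omega^\top$, and $\|y\|_{L_4}\le\sqrt3+3/2$. So both models belong to the stated class.

For $j$ in the first block, $\beta_j^\star=\sqrt{2/3}\,e_1\pm\omega e_2/\sqrt3$, with a sign that depends only on $j$. Thus $\|B_+^\star-B_-^\star\|_F^2=2d_2/3$. The two-point argument of Section B.5 gives a risk of at least $e^{-2n/d_2^2}/6$. ∎

## References

A. Bakshi and A. Prasad. Robust linear regression: Optimal rates in polynomial time. *STOC*, 2021.

J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.

L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

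E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Annals of Statistics*, 49:1239–1266, 2021.

K. A. Lai, A. B. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

K. Li, S. Tang and L. Zhang. Robust parameter estimation of regression models under weakened moment assumptions. arXiv:2112.04358, 2021.

S. Ma and P. X.-K. Song. Varying index coefficient models. *Journal of the American Statistical Association*, 110:341–356, 2015.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46:2871–2903, 2018.

S. Na, Z. Yang, Z. Wang and M. Kolar. High-dimensional varying index coefficient models via Stein's identity. *Journal of Machine Learning Research*, 20:1–44, 2019. arXiv:1810.07128.

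A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738, Springer, 2000.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

C. Stein, P. Diaconis, S. Holmes and G. Reinert. Use of exchangeable pairs in the analysis of simulations. In *Stein's Method*, Institute of Mathematical Statistics, 2004.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

Z. Yang, K. Balasubramanian and H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795, 2017.
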